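# FINITE LENGTH OF CYCLIC PROJECTIONS AND OF DYNAMICAL SYSTEMS FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be the composition of the projections onto $m$ nonempty closed convex subsets of $\mathbb R^n$, and suppose that $T$ has a fixed point. It is shown that the orbits of $T$ and the trajectories of $\dot x=\lambda(Tx-x)$ have finite length, at most $c(n)\,m$ times the initial distance to the fixed point set. No regularity is assumed, and the sets need not intersect. The order $m$ is optimal for orbits when $n\ge2$ and for trajectories when $n\ge4$. Finite length is also obtained for the sequential CQ-method and its dynamical system on consistent multiple-sets split feasibility problems, with any fixed stepsizes in the usual range, and for the flow of every 3-cyclically monotone maximal monotone operator on $\mathbb R^n$ that has a zero. The proofs use no objective function. They rest on the fact that, for a nonexpansive mapping on $\mathbb R^n$, a local $O(1/k)$ estimate of the residual is equivalent to a bound of arc length by chord length.

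*2020 Mathematics Subject Classification.* Primary: 47H09, 90C25; Secondary: 47H05, 65K10.

*Key words and phrases.* Split convex feasibility problem, cyclic projections, dynamical system, finite length, angle-bounded operator.

## 1. Introduction

Given closed convex sets $C,Q$ and a matrix $A$, the split convex feasibility problem of Censor and Elfving [13] asks for a point $x\in C$ with $Ax\in Q$. Its multiple-sets version, which is used in radiation therapy planning [15], is to find $x\in\mathbb R^n$ with
$$x\in C_i\quad(1\le i\le p),\qquad A_jx\in Q_j\quad(1\le j\le q).\tag{1}$$
Here all sets are nonempty, closed and convex, and the $A_j$ are nonzero real matrices. For $0<\gamma_j<2/\|A_j\|^2$, set
$$U_j=I-\gamma_jA_j^T(I-P_{Q_j})A_j,\qquad T=P_{C_p}\cdots P_{C_1}U_q\cdots U_1,\tag{2}$$
where $P_C$ denotes the projection onto $C$. We consider the iteration
$$x_{k+1}=Tx_k,\qquad k=0,1,2,\dots,\tag{3}$$
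and, for $\lambda>0$, the dynamical system
$$\frac{dx(t)}{dt}=\lambda\{Tx(t)-x(t)\},\qquad x(0)=x_0.\tag{4}$$
When $p=q=1$, (3) is Byrne's CQ-algorithm [12] and (4) is the system of Tan, Hu, Zhu and Fang [25]. When $q=0$, (3) is the method of cyclic projections [20].

If $T$ has a fixed point, both methods converge and their residuals are square summable or square integrable [6, 9]. This paper asks whether the distance travelled is finite, that is, whether
$$\sum_{k=0}^\infty\|Tx_k-x_k\|<\infty\qquad\text{and}\qquad\int_0^\infty\|Tx(t)-x(t)\|\,dt<\infty.\tag{5}$$
For $p=q=1$, the second assertion is stated in [25, Theorem 3.2(iii)], although the argument given there controls only the square of the integrand. It cannot be deduced from nonexpansiveness alone; see Example 3.

Several cases of (5) are known. Bounded linear regularity gives geometric convergence, and hence a length bound that depends on the data [5, 25]. Güntürk and Thao [21] proved absolute convergence of products of projections onto subspaces, and Bauschke and Tung [7] extended this to polyhedral cones.

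For more general data, the known arguments use a function that decreases along the trajectory. One approach assumes the Kurdyka–Łojasiewicz inequality [1]. Another, due to Manselli and Pucci [24] and Daniilidis et al. [18], uses the fact that steepest descent curves of convex functions are *self-contracted*: the distance to any later point of the curve is nonincreasing. In this way Gupta et al. [22] treated gradient descent. Böhm and Daniilidis [8] treated averaged projections, alternating projections onto two sets, and proximal gradient steps of size at most the inverse Lipschitz constant.

For three or more sets this structure is lost. Baillon, Combettes and Cominetti [3] showed that the limit cycles of periodic projections have no variational characterization. The orbits also need not be self-contracted (Example 2). To our knowledge, (5) has been open already for three convex sets.

We prove (5) for every mapping (2) that has a fixed point. In particular, if $T=P_{C_m}\cdots P_{C_1}$ has a fixed point, then
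$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le 2\Gamma_n(m+2)\operatorname{dist}(x_0,\operatorname{Fix}T),\tag{6}$$
where $\Gamma_n$ depends only on $n$. The length of the trajectory of (4) obeys the same bound. The order $m$ is optimal for (3) if $n\ge2$, and for (4) if $n\ge4$.

Throughout, the order of the factors and the stepsizes are fixed. Length is measured once per sweep, since the polygon through all intermediate projections can be infinitely long (Example 1). Finite dimension is necessary, since in Hilbert space even norm convergence can fail [23].

The proof has three parts.

1. We show that an orbit of any nonexpansive mapping on $\mathbb R^n$ has length comparable to its diameter as soon as its residual satisfies a local $O(1/k)$ estimate. The idea is to sample the orbit each time the residual has dropped by a large factor. The samples are then almost self-contracted, in the sense of Daniilidis, Deville and Durand-Cartagena [19], even if the orbit spirals between them.
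2. We derive the residual estimate from a three-point inequality. Unlike the property of being a gradient step, this inequality is preserved by composition.
3. We show that long spirals traversed at very different speeds have almost orthogonal velocities. This yields the optimal dependence on $m$.

Section 2 introduces the class of mappings and a geometric lemma. Section 3 contains the length estimates, and Section 4 applies them to feasibility and inclusion problems. Section 5 gives examples on sharpness, and Section 6 concludes.

## 2. Preliminaries

We refer to [6] for the standard facts on nonexpansive and monotone operators.

**Definition 2.1.** (See [11, 4]) Let $c\ge1$. A monotone operator $\mathcal M$ on $\mathbb R^n$ is *$c$-angle-bounded* if
$$\langle x^*-z^*,y-z\rangle\le\langle x^*-z^*,x-z\rangle+c\,\langle y^*-z^*,y-z\rangle\tag{7}$$
whenever $x^*\in\mathcal Mx$, $y^*\in\mathcal My$ and $z^*\in\mathcal Mz$.

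For $c=1$, (7) can be rewritten as $\langle x^*,y-x\rangle+\langle y^*,z-y\rangle+\langle z^*,x-z\rangle\le0$. This is 3-cyclic monotonicity, which holds for the subdifferential of every convex function.

We use the following analogue for mappings. Given $T:\mathbb R^n\to\mathbb R^n$, write
$$a_T(x,z)=(x-Tx)-(z-Tz),\qquad\delta_T(x,z)=\|x-z\|^2-\|Tx-Tz\|^2.$$

**Definition 2.2.** Let $\kappa>0$. We call $T$ *$\kappa$-sectorial* if, for all $x,y,z\in\mathbb R^n$,
$$\|a_T(x,z)\|^2\le\kappa\,\delta_T(x,z),\tag{8}$$
$$2\langle a_T(x,z),y-z\rangle\le(1+\kappa)\{\delta_T(x,z)+\delta_T(y,z)\}.\tag{9}$$

**Remark 1.** Condition (8) says that $T$ is averaged, so $T$ is nonexpansive. Its behavior under composition is well known [16]. The additional requirement is (9). Both conditions persist when $\kappa$ is increased, and the identity satisfies them for every $\kappa$.

**Lemma 2.3.**

(a) *If $g$ is convex and differentiable and $\nabla g$ is $\beta$-Lipschitz continuous with $0<\beta<2$, then $I-\nabla g$ is $\frac{\beta}{2-\beta}$-sectorial.*

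(b) *If $\mathcal M$ is maximal monotone and $c$-angle-bounded, then $(I+\tau\mathcal M)^{-1}$ is $c$-sectorial for every $\tau>0$. In particular, projections onto nonempty closed convex sets and proximal mappings of proper lower semicontinuous convex functions are $1$-sectorial.*

*Proof.* Let $T$ be the mapping in question, and put $a=a_T(x,z)$ and $b=a_T(y,z)$.

(a) Here $a=\nabla g(x)-\nabla g(z)$. The Baillon–Haddad theorem [4] gives $\|a\|^2\le\beta\langle a,x-z\rangle$. Hence
$$\delta_T(x,z)=2\langle a,x-z\rangle-\|a\|^2\ge(2-\beta)\langle a,x-z\rangle,$$
and (8) follows. Since $1+\kappa=2/(2-\beta)$, inequality (7) with $c=1$ gives (9).

(b) We have $x-Tx\in\tau\mathcal M(Tx)$. Thus $\langle a,Tx-Tz\rangle\ge0$ and
$$\delta_T(x,z)=\|a\|^2+2\langle a,Tx-Tz\rangle\ge\|a\|^2.$$
Since $y-z=b+Ty-Tz$, it follows from (7) that
$$2\langle a,y-z\rangle\le\|a\|^2+\|b\|^2+2\langle a,Tx-Tz\rangle+2c\langle b,Ty-Tz\rangle\le c\{\delta_T(x,z)+\delta_T(y,z)\}.\qquad\square$$

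**Lemma 2.4.** *Let $T_1$ and $T_2$ be $\kappa_1$- and $\kappa_2$-sectorial. Then $T_2T_1$ is $(\kappa_1+\kappa_2)$-sectorial, and every convex combination of $T_1$ and $T_2$ is $\max\{\kappa_1,\kappa_2\}$-sectorial.*

*Proof.* The second assertion holds because $a_T$ is affine in $T$ and $\delta_T$ is concave in $T$.

For the first, let $T=T_2T_1$ and denote images under $T_1$ by primes. Put
$$a_1=a_{T_1}(x,z),\qquad a_2=a_{T_2}(x',z'),\qquad b_1=a_{T_1}(y,z),$$
$$p_1=\delta_{T_1}(x,z),\quad p_2=\delta_{T_2}(x',z'),\quad q_1=\delta_{T_1}(y,z),\quad q_2=\delta_{T_2}(y',z').$$
Then $a_T(x,z)=a_1+a_2$, $\delta_T(x,z)=p_1+p_2$ and $\delta_T(y,z)=q_1+q_2$. By the Cauchy–Schwarz inequality,
$$\|a_1+a_2\|^2\le(\sqrt{\kappa_1p_1}+\sqrt{\kappa_2p_2})^2\le(\kappa_1+\kappa_2)(p_1+p_2).$$
Moreover, $y-z=y'-z'+b_1$ and $2\langle a_2,b_1\rangle\le2\sqrt{\kappa_2p_2\kappa_1q_1}\le\kappa_1p_2+\kappa_2q_1$. Therefore
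$$\begin{aligned}2\langle a_1+a_2,y-z\rangle&=2\langle a_1,y-z\rangle+2\langle a_2,y'-z'\rangle+2\langle a_2,b_1\rangle\\&\le(1+\kappa_1)(p_1+q_1)+(1+\kappa_2)(p_2+q_2)+\kappa_1p_2+\kappa_2q_1\\&\le(1+\kappa_1+\kappa_2)(p_1+p_2+q_1+q_2).\qquad\square\end{aligned}$$

The next lemma is a discrete form of the rectifiability theorem for $\lambda$-curves in [19], whose method goes back to [24, 18]. We include a proof. Set
$$c_n=16\sqrt n\,(9\sqrt n)^n.$$

**Lemma 2.5.** (See [19]) *Suppose that $y_0,\dots,y_\ell\in\mathbb R^n$ satisfy*
$$\|y_q-y_s\|\le\|y_p-y_s\|+\frac1{2n}\|y_p-y_q\|\qquad(p<q<s).\tag{10}$$
*Then $\sum_{p<\ell}\|y_{p+1}-y_p\|\le c_n\operatorname{diam}\{y_0,\dots,y_\ell\}$.*

*Proof.* If $y_p=y_s$, then (10) gives $y_q=y_p$ for $p<q<s$. After deleting repetitions, we may thus assume that the points are distinct.

Fix $p<\ell$, and put $u_q=(y_q-y_p)/\|y_q-y_p\|$ for $q>p$. Squaring (10) gives $\langle u_q,u_s\rangle\ge-1/(2n)$. Let $w$ be the point of least norm in the convex hull of the $u_q$. By Carathéodory's theorem, $w$ is a convex combination $\sum\alpha_qu_q$ with at most $n+1$ nonzero weights. Hence
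$$\|w\|^2\ge\Big(1+\frac1{2n}\Big)\sum\alpha_q^2-\frac1{2n}\ge\frac1{2(n+1)}\ge\frac1{4n}.$$
By minimality of $w$, we have $\langle w/\|w\|,u_q\rangle\ge\|w\|\ge1/(2\sqrt n)$ for all $q>p$.

Let $\mathcal N$ be a fixed $1/(4\sqrt n)$-net of the unit sphere with at most $(1+8\sqrt n)^n\le(9\sqrt n)^n$ points. Some $e\in\mathcal N$ satisfies $\langle e,u_q\rangle\ge1/(4\sqrt n)$ for all $q>p$. By (10) and the triangle inequality,
$$\|y_{p+1}-y_p\|\le2\|y_q-y_p\|+\tfrac12\|y_{p+1}-y_p\|\qquad(q>p).$$
Writing $\mu_e(p)=\min_{q\ge p}\langle e,y_q\rangle$, we obtain for this $e$
$$\mu_e(p+1)-\mu_e(p)\ge\frac{\|y_{p+1}-y_p\|}{16\sqrt n}.$$
For every $e\in\mathcal N$, the sequence $\mu_e$ is nondecreasing and its total increase is at most the diameter. Summing over $p$ and $e$ completes the proof. $\square$

## 3. Convergence and finite length

In this section $T:\mathbb R^n\to\mathbb R^n$ is an arbitrary nonexpansive mapping and $(x_k)$ is an orbit (3). For $i<j$, set
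$$v_k=x_{k+1}-x_k,\qquad r_k=\|v_k\|,\qquad L(i,j)=\sum_{k=i}^{j-1}r_k,\qquad D(i,j)=\operatorname{diam}\{x_i,\dots,x_j\}.$$
For each $h\ge1$, the sequence $\|x_{k+h}-x_k\|$ is nonincreasing in $k$. In particular, $r_k$ is nonincreasing. Comparing $Tx_k$ with $Tx_l$, we also have
$$\|x_{k+1}-x_l\|\le\|x_k-x_l\|+r_l\qquad\text{for all }k,l.\tag{11}$$
A *block at level $s>0$* is a nonempty set of consecutive indices $k$ with $s/2<r_k\le s$.

We first study orbits that satisfy, for some $K\ge1$, the local residual estimate
$$(j-i)\,r_{j-1}\le K\,D(i,j)\qquad\text{for all }i<j.\tag{12}$$
Summing (12) gives only a harmonic series. The following lemma removes this divergence.

**Lemma 3.1.** *Assume (12), let $i<j$, and put $\rho=1/(32nK^2)$.*

(a) *$D(i,j)\le16K\|x_j-x_i\|$.*

(b) *If $r_{j-1}>0$, there are indices $i=k_0<k_1<\dots<k_{\ell+1}=j$ such that $r_k>\rho\,r_{k_p}$ for $k_p\le k<k_{p+1}$, and*
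$$\sum_{p=0}^{\ell}D(k_p,k_{p+1})\le6c_nD(i,j).$$

*Proof.* (a) Write $h=j-i$, $d=\|x_j-x_i\|$, $D=D(i,j)$ and $\nu=\lceil2K\rceil\le3K$. Since $\|x_{k+h}-x_k\|\le d$ for $k\ge i$, we have
$$D(i,i+\nu h)\le D+2\nu d,\qquad D(i+\nu h,j+\nu h)\ge D-2\nu d.$$
Together with (12), this gives
$$D-2\nu d\le h\,r_{i+\nu h-1}\le\frac K\nu(D+2\nu d)\le\frac D2+2Kd.$$
Hence $D\le4(\nu+K)d\le16Kd$.

(b) Given $k_p$, let $k_{p+1}$ be the first index $k$ with $k_p<k<j$ and $r_k\le\rho\,r_{k_p}$. If there is none, put $\ell=p$ and $k_{\ell+1}=j$. Set $y_p=x_{k_p}$ for $0\le p\le\ell$.

Let $p<q<s\le\ell$. Then $r_{k_s}\le\rho\,r_{k_q}\le\rho\,r_{k_q-1}$. By (12) and (a),
$$(k_q-k_p)\,r_{k_s}\le16K^2\rho\,\|y_p-y_q\|=\frac1{2n}\|y_p-y_q\|.$$
Iterating (11) with $l=k_s$, we obtain
$$\|x_k-y_s\|\le\|y_p-y_s\|+\frac1{2n}\|y_p-y_q\|\qquad(k_p\le k\le k_q).\tag{13}$$
The case $k=k_q$ is (10). Thus $\sum_{p<\ell}\|y_{p+1}-y_p\|\le c_nD(i,j)$ by Lemma 2.5. Taking $q=p+1$ and $s=p+2$ in (13) gives
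$$D(k_p,k_{p+1})\le2\|y_p-y_{p+2}\|+\|y_p-y_{p+1}\|\qquad(p\le\ell-2).$$
These terms sum to at most $5c_nD(i,j)$. At most two terms remain, each bounded by $D(i,j)$, and $c_n\ge2$. $\square$

**Theorem 3.2.** *For an orbit of a nonexpansive mapping on $\mathbb R^n$, the following statements are equivalent:*

(i) *the estimate (12) holds for some $K$;*

(ii) *there is $K'$ such that $L(i,j)\le K'D(i,j)$ for all $i<j$;*

(iii) *there is $K''$ such that $L(i,j)\le K''\|x_j-x_i\|$ for all $i<j$.*

*Given (i), the constants $K'$ and $K''$ can be chosen to depend only on $K$ and $n$.*

*Proof.* Clearly (iii) implies (ii). Since $r_k$ is nonincreasing, (ii) implies (i).

Assume (i). After discarding steps of length zero, we may suppose that $r_{j-1}>0$. Each piece $k_p\le k<k_{p+1}$ of Lemma 3.1(b) splits into at most $J=\lceil\log_2(1/\rho)\rceil$ blocks. By (12), each of these blocks contributes at most $2KD(k_p,k_{p+1})$ to the length. So (ii) holds with $K'=12c_nKJ$. By Lemma 3.1(a), (iii) holds with $K''=16KK'$. $\square$

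We next verify (12) for sectorial mappings. The main step is to compare each velocity with an average of the subsequent ones. **In the rest of this section, $T$ is $\kappa$-sectorial and $\sigma=\kappa+2$.**

**Lemma 3.3.** *For every index $a$ and every $h\in\{1,2,4,8,\dots\}$,*
$$\sum_{k\ge a}\Big\|v_k-\frac{x_{k+h}-x_k}{h}\Big\|^2\le\sigma(h-1)\,r_a^2.\tag{14}$$

*Proof.* Put
$$\Delta_k^h=x_{k+h}-x_k,\qquad F_k^h=r_k^2-\frac1h\langle v_k,\Delta_k^h\rangle,\qquad d_k^h=\delta_T(x_k,x_{k+h})=\|\Delta_k^h\|^2-\|\Delta_{k+1}^h\|^2.$$
Since $\|\Delta_k^h\|\le hr_k$, the $k$th term of (14) is at most $2F_k^h$. In particular, $F_k^h\ge0$.

Apply (9) with $x=x_k$, $z=x_{k+h}$ and $y=x_{k+2h}$. This gives
$$2\langle v_{k+h}-v_k,\Delta_{k+h}^h\rangle\le(1+\kappa)(d_k^h+d_{k+h}^h).$$
Using $\Delta_k^{2h}=\Delta_k^h+\Delta_{k+h}^h$, we deduce that
$$\begin{aligned}F_k^{2h}&=\frac{F_k^h+F_{k+h}^h}2+\frac{r_k^2-r_{k+h}^2}2+\frac1{2h}\langle v_{k+h}-v_k,\Delta_{k+h}^h\rangle\\&\le\frac{F_k^h+F_{k+h}^h}2+\frac{r_k^2-r_{k+h}^2}2+\frac{1+\kappa}{4h}(d_k^h+d_{k+h}^h).\end{aligned}$$
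All terms in the last line are nonnegative. By telescoping,
$$\sum_{k\ge a}(r_k^2-r_{k+h}^2)\le hr_a^2,\qquad\sum_{k\ge a}d_k^h\le\|\Delta_a^h\|^2\le h^2r_a^2.$$
Therefore $\Phi(h)=\sum_{k\ge a}F_k^h$ satisfies $\Phi(2h)\le\Phi(h)+\frac\sigma2hr_a^2$. As $\Phi(1)=0$, induction yields $2\Phi(h)\le\sigma(h-1)r_a^2$. $\square$

**Lemma 3.4.** *If $\{a,\dots,a+N-1\}$ is a block at level $s$, then*
$$Ns\le128\,\sigma D(a,a+N).\tag{15}$$
*Consequently, (12) holds with $K=256\sigma$.*

*Proof.* Let $h$ be the largest power of two with $\sigma(h-1)\le N/16$. Then $N/(32\sigma)<h\le N$. By (14), some $k$ in the block satisfies $\|v_k-\Delta_k^h/h\|\le s/4$. Hence
$$D(a,a+N)\ge\|\Delta_a^h\|\ge\|\Delta_k^h\|\ge\frac{hs}4\ge\frac{Ns}{128\sigma}.$$
To prove (12), we may assume that $r_{j-1}>0$. Split $\{i,\dots,j-1\}$ into blocks at the levels $2^pr_{j-1}$, $p\ge0$, with at most one block per level. By (15),
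$$(j-i)\,r_{j-1}\le128\,\sigma D(i,j)\sum_{p\ge0}2^{-p}=256\,\sigma D(i,j).\qquad\square$$

**Remark 2.** Residual estimates of order $1/k$ or $1/t$ are known for products of projections onto subspaces, which are Ritt operators [2], and for subgradient flows [10]. For flows of angle-bounded operators, such smoothing estimates go back, to our knowledge, to Baillon and Haddad [4]. What we need is the local form (12), with the diameter of the piece under consideration on the right.

Theorem 3.2 and Lemma 3.4 already give finite length of bounded orbits, with a constant of order $\sigma\log\sigma$. The next lemma removes the logarithm.

**Lemma 3.5.** *Let $K=256\sigma$ and $\rho=1/(32nK^2)$. There is an absolute constant $c_*$ such that, whenever $a<b$ and $r_{b-1}>\rho\,r_a$,*
$$L(a,b)\le c_*n^2\sigma D(a,b).$$

*Proof.* Write $R=D(a,b)>0$. For $j\ge0$, set
$$s_j=2^{-j}r_a,\qquad I_j=\{k:\ a\le k<b,\ s_j/2<r_k\le s_j\},\qquad N_j=|I_j|,\qquad\varepsilon_j=\frac{N_js_j}{128\sigma R}.$$
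At most $J=\lceil\log_2(1/\rho)\rceil$ of the sets $I_j$ are nonempty, and $\varepsilon_j\le1$ by (15). Since $L(a,b)\le128\sigma R\sum_j\varepsilon_j$, it suffices to bound $\sum_j\varepsilon_j$ by an absolute multiple of $n^2$.

Put $w_k=v_k/s_j$ for $k\in I_j$, so that $1/2<\|w_k\|\le1$. Let
$$\eta=\frac1{96n},\qquad\varepsilon_*=(\eta^3\sigma)^{-1/2}.$$

**Step 1.** Suppose that $\varepsilon_*\le\varepsilon\le1$, that $\varepsilon_i,\varepsilon_j\ge\varepsilon$, and that $2^{j-i}\ge1/(\eta^3\varepsilon)$. We show that
$$\frac1{N_iN_j}\sum_{k\in I_i}\sum_{l\in I_j}|\langle w_k,w_l\rangle|\le3\eta.\tag{16}$$

Let $h$ be the largest power of two with $\sigma(h-1)\le\eta^2N_j$. Then $h>\eta^2N_j/(2\sigma)$, and so
$$hs_j\ge64\eta^2\varepsilon R.\tag{17}$$
For $l\in I_j$, put $\tilde w_l=(x_{l+h}-x_l)/(hs_j)$. We have $\|\tilde w_l\|\le1$. By (14), applied from the first index of $I_j$, and the Cauchy–Schwarz inequality,
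$$\frac1{N_j}\sum_{l\in I_j}\|w_l-\tilde w_l\|\le\eta.\tag{18}$$

At most $h-1\le\eta N_j$ indices $l\in I_j$ satisfy $l+h>b$. Fix any other $l\in I_j$, and let $z$ be either $x_l$ or $x_{l+h}$. The numbers $\phi_k=\|x_k-z\|^2$, $a\le k\le b$, lie in $[0,R^2]$. By (11), their increments are at most $2Rs_j$. Since $|t|=2\max\{t,0\}-t$ and $I_i$ consists of consecutive indices,
$$\sum_{k\in I_i}|\phi_{k+1}-\phi_k|\le R^2+4N_iRs_j.$$
For the two choices of $z$, the increments $\phi_{k+1}-\phi_k$ differ by $2\langle v_k,x_{l+h}-x_l\rangle$. Hence
$$\sum_{k\in I_i}|\langle v_k,x_{l+h}-x_l\rangle|\le R^2+4N_iRs_j.$$
Dividing by $N_is_ihs_j$ and using (17), we get
$$\frac1{N_i}\sum_{k\in I_i}|\langle w_k,\tilde w_l\rangle|\le\frac1{64\eta^2\varepsilon}\Big(\frac1{128\sigma\varepsilon}+4\cdot2^{i-j}\Big)\le\eta.$$
For the excluded indices $l$, this average is at most $1$. Averaging over $l$ and using (18) proves (16).

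**Step 2.** For $\varepsilon_*\le\varepsilon\le1$, put $g=\lceil\log_2(1/(\eta^3\varepsilon))\rceil$. We show that
$$\#\{j:\varepsilon_j\ge\varepsilon\}\le32ng.\tag{19}$$
Consider those indices with $\varepsilon_j\ge\varepsilon$ that lie in one residue class modulo $g$, and let $M$ be their number. For these indices, set
$$S_j=\frac1{N_j}\sum_{k\in I_j}w_kw_k^T,\qquad S=\sum_jS_j.$$
Then $\operatorname{tr}S_j\ge1/4$ and $\operatorname{tr}S_j^2\le1$. For $i\ne j$, the number $\operatorname{tr}(S_iS_j)$ is the average of $\langle w_k,w_l\rangle^2$ over $I_i\times I_j$. By (16), it is at most $3\eta=1/(32n)$. As $S$ is a symmetric $n\times n$ matrix,
$$\frac{M^2}{16}\le(\operatorname{tr}S)^2\le n\operatorname{tr}S^2\le nM+\frac{M^2}{32}.$$
Thus $M\le32n$, and (19) follows.

**Step 3.** Using (19) for $\varepsilon\ge\varepsilon_*$ and the bound $J$ otherwise, we obtain
$$\sum_j\varepsilon_j=\int_0^1\#\{j:\varepsilon_j\ge\varepsilon\}\,d\varepsilon\le J\varepsilon_*+32n\big(3+3\log_2(96n)\big).$$
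Here $J\varepsilon_*=(96n)^{3/2}\sigma^{-1/2}\lceil\log_2(2^{21}n\sigma^2)\rceil$. Both terms are bounded by an absolute multiple of $n^2$, uniformly in $\sigma\ge2$. $\square$

We can now state the main results. Set
$$\Gamma_n=6c_*n^2c_n=96c_*\,n^{5/2}(9\sqrt n)^n.$$

**Theorem 3.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ be $\kappa$-sectorial, and let $(x_k)$ be generated by (3). Then:*

(i) *for all $i<j$,*
$$L(i,j)\le\Gamma_n(\kappa+2)D(i,j)\le2^{12}\Gamma_n(\kappa+2)^2\|x_j-x_i\|;$$

(ii) *if $\operatorname{Fix}T\ne\emptyset$, then*
$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le2\Gamma_n(\kappa+2)\operatorname{dist}(x_0,\operatorname{Fix}T),$$
*$x_k$ converges to a fixed point, and $\|Tx_k-x_k\|=o(1/k)$.*

*Proof.* For (i), we may assume that $r_{j-1}>0$. By Lemma 3.4, Lemma 3.1 applies with $K=256\sigma$. Applying Lemma 3.5 to each piece of Lemma 3.1(b) and summing gives the first inequality. The second follows from Lemma 3.1(a).

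If $Tz=z$, then $\|x_k-z\|\le\|x_0-z\|$ for all $k$. Hence $D(0,j)\le2\operatorname{dist}(x_0,\operatorname{Fix}T)$, which gives the bound in (ii). The orbit therefore converges, and its limit is fixed by continuity. Finally, a nonincreasing summable sequence is $o(1/k)$. $\square$

**Theorem 3.7.** *Let $T:\mathbb R^n\to\mathbb R^n$ be $\kappa$-sectorial, and let $x(t)$ be the solution of system (4). Then:*

(i) *for all $0\le s<t$,*
$$\int_s^t\|\dot x(u)\|\,du\le\Gamma_n(\kappa+2)\operatorname{diam}x([s,t])\le2^{12}\Gamma_n(\kappa+2)^2\|x(t)-x(s)\|;$$

(ii) *if $\operatorname{Fix}T\ne\emptyset$, then*
$$\lambda\int_0^\infty\|Tx(t)-x(t)\|\,dt\le2\Gamma_n(\kappa+2)\operatorname{dist}(x_0,\operatorname{Fix}T),$$
*$x(t)$ converges to a fixed point, and $\|Tx(t)-x(t)\|=o(1/t)$.*

*Proof.* The vector field in (4) is globally Lipschitz continuous, so there is a unique global solution. Fix $s<t$. For large $N$ we have $\theta=\lambda(t-s)/N\le1$, and $T_\theta=(1-\theta)I+\theta T$ is $\kappa$-sectorial by Lemma 2.4.

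The Euler polygons with vertices $T_\theta^kx(s)$, $0\le k\le N$, converge uniformly on $[s,t]$ to $x$. Their diameters and endpoints converge, and length is lower semicontinuous. So Theorem 3.6(i) gives (i).

The same limit shows that $\|Tx(t)-x(t)\|$ is nonincreasing, as is $\|x(t)-z\|$ for every $z\in\operatorname{Fix}T$. Now (ii) follows as in Theorem 3.6. $\square$

**Remark 3.** Part (i) of these theorems needs no fixed point. If there is none, the total length must be infinite. The trajectory then tends to infinity, and its distance from $x_0$ stays comparable to the distance travelled.

## 4. Application to feasibility and inclusion problems

We return to problem (1), and denote its solution set by $\Lambda$.

**Theorem 4.1.** *Let $T$ be given by (2), with $0<\gamma_j<2/\|A_j\|^2$, and put*
$$\kappa=p+\sum_{j=1}^q\frac{\gamma_j\|A_j\|^2}{2-\gamma_j\|A_j\|^2}.$$
*If $\operatorname{Fix}T\ne\emptyset$, then for every $x_0\in\mathbb R^n$ the orbit (3) and the trajectory of system (4) have length at most*
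$$2\Gamma_n(\kappa+2)\operatorname{dist}(x_0,\operatorname{Fix}T).$$
*The hypothesis holds if some $C_i$ is bounded. It also holds if $\Lambda\ne\emptyset$, and then $\operatorname{Fix}T=\Lambda$.*

*Proof.* The function $g_j(x)=\frac{\gamma_j}2\operatorname{dist}^2(A_jx,Q_j)$ is convex, its gradient is $\gamma_j\|A_j\|^2$-Lipschitz continuous, and $U_j=I-\nabla g_j$. By Lemmas 2.3 and 2.4, $T$ is $\kappa$-sectorial. The bound follows from Theorems 3.6 and 3.7.

If some $C_i$ is bounded, then $T$ has bounded range, and Brouwer's theorem gives a fixed point.

Finally, any $z\in\Lambda$ is fixed by every factor of $T$. If also $Tx=x$, then $\delta_T(x,z)=0$. This number is the sum of the corresponding nonnegative quantities for the factors. By (8), each factor therefore fixes $x$. Thus $x\in C_i$ for all $i$, and $g_j(x)=\min g_j=0$ for all $j$, so $x\in\Lambda$. $\square$

For $p=q=1$, this proves [25, Theorem 3.2(iii)] as stated. For $q=0$, it gives (6). The same argument covers other ways of combining the sets.

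**Theorem 4.2.** *Let $T:\mathbb R^n\to\mathbb R^n$ be a finite convex combination of mappings, each of which is a composition of at most $m$ projections onto nonempty closed convex sets or proximal mappings of proper lower semicontinuous convex functions. If $\operatorname{Fix}T\ne\emptyset$, then the orbit (3) and the trajectory of system (4) have length at most $2\Gamma_n(m+2)\operatorname{dist}(x_0,\operatorname{Fix}T)$.*

*Proof.* By Lemmas 2.3(b) and 2.4, $T$ is $m$-sectorial. Apply Theorems 3.6 and 3.7. $\square$

This includes the cyclic proximal method and string-averaging projection methods [14] with fixed strings and weights.

**Theorem 4.3.** *Let $\mathcal M$ be a $c$-angle-bounded maximal monotone operator on $\mathbb R^n$ with $\mathcal M^{-1}(0)\ne\emptyset$. For every $x_0\in\operatorname{dom}\mathcal M$, the solution of $\dot x\in-\mathcal Mx$, $x(0)=x_0$, has length at most*
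$$2\Gamma_n(c+2)\operatorname{dist}(x_0,\mathcal M^{-1}(0)).$$
*In particular, this holds with $c=1$ if $\mathcal M$ is 3-cyclically monotone.*

*Proof.* Let $J_\tau=(I+\tau\mathcal M)^{-1}$, whose fixed point set is $\mathcal M^{-1}(0)$. By Lemma 2.3(b) and Theorem 3.6, the orbit $(J_\tau^kx_0)$ satisfies the stated bound for every $\tau>0$. By the exponential formula [10, 17], $J_\tau^{\lfloor t/\tau\rfloor}x_0\to x(t)$ as $\tau\downarrow0$, for every $t\ge0$. Hence every polygon inscribed in the trajectory satisfies the same bound. $\square$

**Remark 4.** Subdifferentials, to which [24, 18] apply, satisfy the cyclic monotonicity inequality for cycles of every length. Theorem 4.3 shows that cycles of length three suffice. Cycles of length two do not, since the rotation of the plane through $\pi/2$ is monotone and generates periodic trajectories.

## 5. Examples

The following examples show the limits of the preceding results.

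**Example 1.** Let $p=q=1$, $A_1=I$ and $\gamma_1=1$. Let $C_1$ be the horizontal axis in $\mathbb R^2$, and let $Q_1$ be the closed unit disc centered at $(0,1)$. Then $\Lambda=\{0\}$. For $x=(u,0)$,
$$d:=\operatorname{dist}(x,Q_1)=\sqrt{1+u^2}-1,\qquad Tx=\Big(\frac u{1+d},0\Big).$$
Thus (3) and (4) become
$$u_{k+1}=\frac{u_k}{1+d_k},\qquad\dot u=-\frac{\lambda d}{1+d}\,u.$$
Starting from $u_0>0$, both converge to $0$. This forces $\sum_kd_k=\infty$ and $\int_0^\infty d(t)\,dt=\infty$.

So the polygon through $x_0,P_{Q_1}x_0,x_1,P_{Q_1}x_1,\dots$ has infinite length. Moreover, the integrability of $\|(I-P_Q)Ax(t)\|$ stated in [25, Theorem 3.2(ii)] fails in general. That assertion needs a square in the integrand.

**Example 2.** Let $m\ge3$. For $1\le l\le m$, let $C_l\subset\mathbb R^2$ be the line through $0$ at angle $\pi l/m$. Take $T=P_{C_m}\cdots P_{C_1}$ and $x_0=(1,0)$. Then $\operatorname{Fix}T=\{0\}$ and
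$$x_k=(-\alpha)^kx_0,\qquad\alpha=\cos^m\frac\pi m\ge1-\frac{\pi^2}{2m}.$$
The length is $(1+\alpha)/(1-\alpha)\ge2m/\pi^2$. Hence the order $m$ in (6) is optimal for every $n\ge2$. If $m\ge10$, then $\alpha>1/2$ and $\|x_1-x_2\|>\|x_0-x_2\|$, so the orbit is not self-contracted.

For system (4), identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega=e^{2\pi\mathrm i/m}$ and $0<\varepsilon<1$, and put
$$\psi_l=(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\omega^l),\qquad C_l=\mathbb C\psi_l.$$
Again $\operatorname{Fix}T=\{0\}$. We have $T\psi_0=\zeta\psi_0$ with $\zeta=(1-\varepsilon+\varepsilon\bar\omega)^m$. The trajectory $e^{\lambda(\zeta-1)t}\psi_0$ has length
$$\frac{|1-\zeta|}{1-\operatorname{Re}\zeta}\longrightarrow\frac1{\sin(\pi/m)}>\frac m\pi\qquad(\varepsilon\to0).$$
So the order $m$ is also optimal for system (4) when $n\ge4$.

**Example 3.** We construct a firmly nonexpansive mapping on $\mathbb R^2=\mathbb C$ for which a convergent trajectory of (4) has infinite length. Thus (9) cannot be dropped from Theorem 3.7.

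Put $R_1=1/2$, and define recursively
$$\theta_j=\arcsin R_j,\qquad\zeta_j=e^{\mathrm i\theta_j}\cos\theta_j,\qquad R_{j+1}=\tfrac14R_j(1-\cos\theta_j).$$
Let $G_jz=z$ for $|z|\le R_{j+1}$, and $G_jz=\zeta_jz$ for $|z|\ge R_j/2$. If $|z|\ge R_j/2$ and $|z'|\le R_{j+1}$, then
$$|\zeta_jz-z'|\le|z|\cos\theta_j+R_{j+1}\le|z|-R_{j+1}\le|z-z'|.$$
By Kirszbraun's theorem, $G_j$ extends to a nonexpansive mapping on $\mathbb C$.

Choose $\alpha_j>0$ with $\sum_j\alpha_j=1$ and $2\sum_{l>j}\alpha_l\le\alpha_jR_j^2$, and set $T=\frac12(I+\sum_j\alpha_jG_j)$. This mapping is firmly nonexpansive, $T0=0$, and $|Tz|<|z|$ for $z\ne0$. By [9], the trajectory of (4) with $\lambda=2$ and $z(0)=1$ converges to $0$. It therefore crosses each of the disjoint annuli $R_j/2\le|z|\le R_j$.

On the $j$th annulus, $G_lz=z$ for $l<j$. Hence
$$|\dot z-\alpha_j(\zeta_j-1)z|\le\alpha_jR_j^2|z|.$$
Since $|\zeta_j-1|=R_j$ and $\operatorname{Re}(\zeta_j-1)=-R_j^2$, it follows that
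$$|\dot z|\ge\tfrac12\alpha_jR_j|z|,\qquad\Big|\frac{d|z|}{dt}\Big|\le2\alpha_jR_j^2|z|.$$
Each crossing thus has length at least $\frac{R_j}2\cdot\frac1{4R_j}=\frac18$, and the total length is infinite.

## 6. Conclusion

In $\mathbb R^n$, cyclic projections, the sequential CQ-method and the associated dynamical systems travel a finite distance whenever the sweep operator has a fixed point, provided that the discrete methods are observed once per sweep. No regularity of the sets is needed, and the bound has the optimal linear order in their number. The argument replaces descent of an objective function by a three-point inequality that is stable under composition and averaging.

We have not treated stepsizes that vary arbitrarily between sweeps or inexact projections, and we make no claim that $\Gamma_n$ has the best dependence on $n$.
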